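# Polling on a circle with alternating gated and exhaustive cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server tours a circle without idling. Customers arrive in batches at random locations, and finished batches are delivered at a depot. We show that using the globally gated and the exhaustive policy in turn can give a smaller mean time to delivery than either policy alone. Suppose that the travel time is large compared with the work in a batch, and that demand starts directly after the depot. Alternation is then asymptotically optimal among all schedules, including those that know the future, in two cases: when batches are large and nearly equal in work, and when batches must be delivered in order of arrival. Under ordinary delivery, for any fixed batch size distribution other than single arrivals, no schedule with asymptotically constant cycle times is optimal as the travel time grows. We also obtain the exact heavy-traffic limit of the alternating policy for any travel time.

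## 1. Introduction

In a continuous polling system, one server moves around a circle and attends to customers who appear along it (Fuhrmann and Cooper, 1985; Kroese and Schmidt, 1992). With batch arrivals, this describes milkrun order picking (Gong and de Koster, 2008). The server is the picker, a batch is an order, and the location distribution is the storage layout. An order leaves when the picker brings it, complete, to the depot.

Engels, Adan, Boxma and Resing (2025) analyse this time to delivery for general location distributions, under the globally gated and the exhaustive policy. They find that either policy can be the better one. We ask whether the picker should choose between them at all. What happens if she uses them in turn, and how well can she do with any schedule?

Earlier work suggests that alternation should not help. Exhaustive service minimises the workload (Levy, Sidi and Boxma, 1990). Hu, Dong and Perry (2022) study discrete polling systems with large switch-over times and allow controls that span several cycles. For cyclic routing and separable convex holding costs, they prove that plain exhaustive service is optimal in the fluid limit. Alternating rounds of gated and exhaustive service were introduced for discrete systems by Boxma, van Wijk and Adan (2008), who analyse queue lengths and the delays of individual customers. For batches, van der Gaast, Adan and de Koster (2017) compare a fixed list of policies. We know of no earlier optimality result for the time to delivery over all schedules.

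Delivery changes the picture for the following reason. If every batch is delivered at the end of the cycle after the one in which it arrives, then in a fluid approximation the mean time to delivery is
$$\frac32\mathbb E[C]+\frac{\frac12\operatorname{Var}(C_n)+\operatorname{Cov}(C_n,C_{n+1})}{\mathbb E[C]},$$
where $C_n$ is the $n$-th cycle time. Variable cycle times thus *reduce* the delay when consecutive cycles have correlation below $-1/2$. Alternation creates such a correlation without making any batch wait beyond the next cycle.

Our contributions are as follows.

1. We determine the mean time to delivery under alternation, up to a term that does not depend on the travel time, and its exact heavy-traffic limit. In the large-order warehouse example of Engels et al., alternation beats both of their policies at high load.
2. We identify the optimum over all non-idling schedules in the limit of long travel times. This requires demand to start directly after the depot, and either large, nearly equal batches or in-sequence delivery. Alternation attains the optimum, and every schedule that does so must alternate between two explicit cycle lengths.
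3. For ordinary delivery and any fixed batch size distribution other than single arrivals, we show that schedules with steady cycle times are strictly suboptimal in the limit of long travel times.

Section 2 describes the model. Sections 3, 4 and 5 prove the three results in this order. Section 6 treats the warehouse example and Section 7 concludes.

## 2. Model description

We use the model of Engels et al. (2025). The circle is $[0,1)$, with the depot at $0$. Batches arrive as a Poisson process with rate $\lambda$. A batch contains $K\ge1$ customers, where $K$ has generating function $\tilde K$. Each customer has a service time distributed as $B$, and a location with density $\pi$ and distribution function $\Pi$. All these variables are independent.

Let $Y$ be the total work in a batch. We assume that $\mathbb E[Y^2]<\infty$ and $\rho=\lambda\mathbb E[Y]\in(0,1)$. One tour takes travel time $\alpha$. We write
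$$c=\frac{\alpha}{1-\rho},\qquad v=\frac{\mathbb E[Y^2]}{\mathbb E[Y]}=\frac{\mathbb E[B^2]}{\mathbb E[B]}+\frac{\mathbb E[B]\,\mathbb E[K(K-1)]}{\mathbb E[K]},$$
$$\nu(u)=\rho\pi(u)+1-\rho,\qquad w(u)=1-\tilde K\big(1-\Pi(u)\big).$$
Here $w(u)$ is the probability that a batch has a customer in $[0,u)$. Integrals without limits are over $[0,1]$.

The system starts empty, with the server at the depot. She moves clockwise at constant speed and stops only to serve. Her position is $S(t)$, and a cycle runs from one depot passage to the next.

**Definition 1.** A *schedule* specifies, each time the server meets a customer, whether she serves that customer or passes by. The decisions may depend on the entire input, past and future. The cost of a schedule is
$$\bar D=\limsup_{j\to\infty}\frac{D_1+\dots+D_j}{j},$$
where $D_j$ is the time from arrival to delivery of batch $j$.

Unless stated otherwise, a batch is delivered at the first depot passage after all its customers have been served. Under *in-sequence delivery*, all earlier batches must have been served as well.

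In a *gated* cycle the server serves exactly the customers present at its start. In an *exhaustive* cycle she serves everyone she meets. The policies GG and EX use only one kind of cycle. The policy ALT is exhaustive in odd cycles and gated in even cycles.

Our results involve the constants
$$\eta=1-2e^{-\rho}+(1-\rho)\int e^{-\rho\Pi(u)}\,du,\qquad \gamma^*=\frac{3-\eta^2}{2}.\tag{1}$$
Since $0\le\Pi\le1$,
$$0<1-(1+\rho)e^{-\rho}\le\eta\le2-\rho-2e^{-\rho}\le1-\ln2.\tag{2}$$

Finally, put
$$h(u)=e^{\rho(1-\Pi(u))},\qquad A=\alpha\int h,\qquad R=e^\rho-1.$$
A customer at $x$ with service time $B$ has *weight* $Bh(x)$. Weight arrives in $[u,1)$ at rate $\rho\int_u^1\pi h=h(u)-1$. Because the server is always travelling or serving, every cycle of every schedule satisfies
$$\int_{\text{cycle}}h(S(t))\,dt=A+\text{weight served in the cycle}.\tag{3}$$

## 3. Alternating service

We first derive the mean time to delivery for a class of policies that contains GG, EX and ALT. We then specialise to ALT.

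### 3.1 Periodic rules

A *periodic rule* assigns each customer to a cycle on arrival. If a batch arrives in cycle $n$ with the server at $u$, its customers in $[0,u)$ are assigned to cycle $n+1$. The others are assigned to cycle $n$ or $n+1$, by a measurable function of the parity of $n$, of $u$, and of the locations in the batch. The batch is *late* if some customer is assigned to cycle $n+1$. Let $w_n(u)$ be the probability of this event.

We use the branching construction of Resing (1993), as do Engels et al. A batch that arrives during travel is an immigrant. A batch that arrives during a service is a child of the batch being served. Label each arrival by the cycle number and the server's position. The immigrants then form a Poisson process of rate $\lambda\alpha$ on $\mathbb Z\times[0,1)$. Given their labels, their families are independent, with laws that do not involve $\alpha$.

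The number of batches $F$ and the work $V$ in a family are those of an M/G/1 busy period with service time $Y$. Hence
$$\mathbb E[V^2]=\frac{\mathbb E[Y^2]}{(1-\rho)^3},\qquad \mathbb E[F^2]=\frac{1+\lambda^2\operatorname{Var}(Y)}{(1-\rho)^3}\le\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2(1-\rho)^3}.\tag{4}$$

This construction is stationary and ergodic under shifts by two cycles. A family spans at most $F+1$ cycles, so only finitely many families started before cycle 1 affect later cycles. The system started empty therefore has the same long-run averages. In particular, $\bar D$ is almost surely a constant, which we denote by $\mathbb E[D]$.

Let $m_n(u)\,du$ be the stationary mean time spent in $du$ during cycle $n$, and let $c_n=\int m_n$. Both are proportional to $\alpha$. All arriving work is served, so $m_1+m_2=2\alpha+\rho\pi\,(c_1+c_2)$. Integrating gives
$$c_1+c_2=2c,\qquad m_1+m_2=2c\nu.\tag{5}$$

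**Proposition 1.** *Under a periodic rule,*
$$\mathbb E[D]=\frac1{2c}\sum_{n=1}^2\Big(\frac{c_n^2}{2}+c_{n+1}\int w_nm_n\Big)+\kappa,\tag{6}$$
*where $\kappa$ does not depend on $\alpha$ and $0\le\kappa\le v/(1-\rho)^2$. The same holds with $w_n\equiv1$ if every batch is held until the end of the cycle after its arrival cycle.*

*Proof.* By the ergodic theorem, $2\lambda c\,\mathbb E[D]$ is the expected total delay of the batches arriving in cycles 1 and 2. Split each delay into service of the batch's own family and the rest.

Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that, in the expectation of a sum over the points of a Poisson process, the other points may be replaced by an independent copy of the process. We apply it to the families. For a batch with label $(n,u)$, the rest of the delay then has mean $\int_u^1m_n$, plus $c_{n+1}$ if the batch is late. Such batches have intensity $\lambda m_n(u)\,du$. Integration gives the first term of (6).

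The own-family delays within one family sum to at most $FV$, and two cycles contain $2\lambda\alpha$ immigrants on average. So $\kappa$ does not involve $\alpha$ and is at most $(1-\rho)\mathbb E[FV]$. The bound follows from (4) and the Cauchy–Schwarz inequality. The same argument applies when all batches are treated as late. ∎

For GG and EX we have $m_n=c\nu$. The first term of (6) is then $3c/2$ and $\gamma_{\rm EX}c$ respectively, where
$$\gamma_{\rm EX}=\frac12+\int w\nu.$$
This agrees with Engels et al. (2025).

**Remark 1.** Suppose that a rule ignores parity, and let $V_j$ be the work of a family in the $j$-th cycle after its start. The variance formula for Poisson sums and $\sum_jV_j^2\le V^2$ give
$$\operatorname{Var}(C_n)\le\lambda\alpha\,\mathbb E[V^2]=\frac{\rho v\alpha}{(1-\rho)^3}.$$
Thus $C_n/c\to1$ in mean square when $v/\alpha\to0$ at fixed $\rho$.

### 3.2 Time to delivery

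**Theorem 2.** *Under ALT, the exhaustive and gated cycles have mean lengths $(1+\eta)c$ and $(1-\eta)c$. With $\kappa$ as in Proposition 1,*
$$\mathbb E[D]=c\Big(\gamma^*-\frac{1-\eta}{2}\int\tilde K\big(1-\Pi(u)\big)H'(u)\,du\Big)+\kappa,$$
*where $H$ is the increasing function*
$$H(u)=e^{\rho\Pi(u)}\Big(1-\eta+(1-\rho)\int_0^ue^{-\rho\Pi(x)}\,dx\Big).$$
*Under in-sequence delivery, $\bar D\le\gamma^*c+v/(1-\rho)^2$ almost surely.*

*Proof.* In an exhaustive cycle, the server finds at $u$ all work that arrived there since the start of the preceding gated cycle. Hence
$$m_1(u)=\alpha+\rho\pi(u)\Big(c_2+\int_0^um_1\Big).\tag{7}$$
Define $H$ by $cH(u)=c_2+\int_0^um_1$. Then $H'=1-\rho+\rho\pi H$, and $H(1)=2$ by (5). Solving gives $H(0)=1-\eta$ and the stated formula for $H$. Thus $c_2=(1-\eta)c$ and $c_1=(1+\eta)c$.

Now use (6) with $w_1=w$ and $w_2\equiv1$, noting that
$$\tfrac12(c_1^2+c_2^2)+2c_1c_2=2\gamma^*c^2.$$
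Under in-sequence delivery, every batch is still delivered by the end of the cycle after its arrival cycle. The last part of Proposition 1 then gives the bound. ∎

### 3.3 Heavy traffic

Let $\lambda\uparrow1/\mathbb E[Y]$, with $\alpha$, $K$, $B$ and $\pi$ fixed. Engels et al. (2025, Section 7) show that
$$(1-\rho)\mathbb E[D_{\rm GG}]\to\frac32\Big(\alpha+\frac v2\Big),\qquad(1-\rho)\mathbb E[D_{\rm EX}]\to\Big(\frac32-\mathbb E\Big[\frac1{K+1}\Big]\Big)(\alpha+v).\tag{8}$$

**Theorem 3.** *Let $I=\int e^x\tilde K(1-x)\,dx$. For every $\alpha$ and $\pi$,*
$$\lim_{\rho\uparrow1}(1-\rho)\mathbb E[D_{\rm ALT}]=\Big(1+\frac{2(e-1-I)}{e^2}\Big)\Big(\alpha+\frac{ev}{4}\Big).\tag{9}$$

*Proof.* Let $G,X,G'$ be the stationary lengths of consecutive gated, exhaustive and gated cycles. Given $G=g$, the exhaustive cycle starts with a Poisson$(\lambda g)$ number of untouched batches. Write $O_2$ for any variable whose conditional second moment is $O(1+g)$, uniformly in $g$ and $\rho\in[1/2,1)$.

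*The exhaustive cycle.* The weight served consists of the initial weight and the weight arriving ahead of the server. The latter has compensator $\int_{\text{cycle}}(h(S(t))-1)\,dt$. By (3), $X$ therefore equals $A$ plus the initial weight plus a stopped martingale. The conditional second moment of this martingale is at most $\lambda e^2\mathbb E[Y^2]\,\mathbb E[X\mid g]$. Hence
$$\mathbb E[X\mid g]=A+Rg,\qquad X=Rg+O_2.$$

Let $\Lambda$ be the integral of $w(S(t))$ over this cycle. Given $g$, both $\Lambda$ and $X$ are constants plus Poisson sums over families. Each family's contribution to $\Lambda$ lies between zero and its contribution to $X$, so $\operatorname{Var}(\Lambda\mid g)\le\operatorname{Var}(X\mid g)$. The conditional mean time density solves (7) with $g$ in place of $c_2$. Therefore
$$\Lambda=\mu g+O_2,\qquad \mu=\int w\,\rho\pi e^{\rho\Pi}\to e-1-I.$$

*The gated cycle.* The work served during $X$ and $G'$ is the work that arrived during $G$ and $X$. Thus
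$$G'=2\alpha+\rho g-(1-\rho)X+M.$$
By Wald's identities, $M$ has conditional mean zero and conditional variance $\rho v(e^\rho g+A)$. So $\mathbb E[G'\mid g]$ is affine in $g$ with slope $\beta=1-(1-\rho)e^\rho$, and
$$G'=\beta g+O_2,\qquad\operatorname{Var}(G'\mid g)=\rho v(e^\rho g+A)+O\big((1-\rho)(1+g)\big).$$
Stationarity gives $(1-\beta^2)\operatorname{Var}(G)=\mathbb E[\operatorname{Var}(G'\mid G)]$. We have $1-\beta^2\sim2e(1-\rho)$, and $(1-\rho)\mathbb E[G]\to2\alpha/e$ by Theorem 2. It follows that
$$(1-\rho)^2\mathbb E[G^2]\to\frac{4\alpha^2}{e^2}+\frac{\alpha v}{e}=\frac{4\alpha}{e^2}\Big(\alpha+\frac{ev}4\Big).\tag{10}$$

*The delay.* Let $U(t)$ be the number of undelivered batches. By Doob's inequality, the compensated counts of arrivals and of late arrivals have suprema $O_2$ over the three cycles. The integral of $U/\lambda$ over the last two cycles is therefore
$$gX+\tfrac12X^2+\Lambda G'+\tfrac12G'^2+(X+G')\,O_2.$$
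Its conditional mean is $\chi g^2+O((1+g)^{3/2})$, where
$$\chi=R+\tfrac12R^2+\mu\beta+\tfrac12\beta^2\to\tfrac12e^2+e-1-I.$$
Little's law and (10) give $2c\,\mathbb E[D]=\chi\,\mathbb E[G^2]+O((1-\rho)^{-3/2})$, and (9) follows. ∎

**Corollary 1.** *If $\alpha\ge7.1\,v$ and $\mathbb E[1/(K+1)]\le1/21$, then ALT has a strictly smaller mean time to delivery than both GG and EX, for all $\rho$ sufficiently close to $1$.*

*Proof.* Put $p=\mathbb E[1/(K+1)]$. Since $I\ge p$, the first factor of (9) is at most $1.4651-0.27p$, which is at most $3/2-p$. As $e/4<1$, this settles the comparison with EX. The limit (9) is also at most $1.4651\alpha+0.9957v$, which is less than $1.5\alpha+0.75v$. ∎

## 4. Optimality

We now compare ALT with arbitrary schedules. Fix $\rho$ and $\pi$, and consider a sequence of systems in which $v/\alpha\to0$. The other parameters may vary, and we suppress the index of the system. We consider two cases.

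**(a)** *Large batches.* Delivery is ordinary, and $K\to\infty$ and $Y/\mathbb E[Y]\to1$ in probability.

**(b)** *In-sequence delivery*, with no further condition on $K$ or $B$.

For example, (a) holds if $B$ is fixed and $K$ is constant or shifted Poisson, with $\mathbb E[K]\to\infty$ and $\alpha/\mathbb E[K]\to\infty$.

**Theorem 4.** *Assume that $\Pi(u)>0$ for all $u>0$, that $v/\alpha\to0$, and that (a) or (b) holds. Then, with probability one:*

1. *Every sequence of schedules satisfies $\liminf\bar D/c\ge\gamma^*$.*
2. *Under ALT, $\bar D/c\to\gamma^*$. Under GG and EX, $\bar D/c\to3/2>\gamma^*$.*
3. *Suppose that a sequence of schedules has $\bar D/c\to\gamma^*$, and let $\delta>0$. Then the upper density of the indices $n$ for which $(C_n,C_{n+1})/c$ is further than $\delta$ from both $(1+\eta,1-\eta)$ and $(1-\eta,1+\eta)$ tends to zero.*

The proof has three steps. We bound the fluctuations of the input uniformly over all schedules, pass to a stationary limit, and minimise the cost over such limits. Throughout this section we choose the time unit so that $c=1$. Then $\alpha=1-\rho$ and $v\to0$.

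### 4.1 Fluctuations of the input

Let $J$ be a time interval and let $s:J\to[0,1]$ be non-decreasing. Define

- $W(J,s)$ as the weight arriving at times $t\in J$ at locations $x\ge s(t)$;
- $L(J,s)$ as the number of batches arriving at times $t\in J$ with smallest location below $s(t)$.

Thus $W(J,0)$ is all the weight arriving in $J$, and $L(J,1)$ counts all batches.

**Lemma 5.** *Each system has i.i.d. variables $\xi_1,\xi_2,\dots$, with $\mathbb E[\xi_1]\to0$ along the sequence, such that for all $J\subset((l-1)\alpha,l\alpha]$ and all non-decreasing $s$,*
$$\Big|W(J,s)-\int_J\big(h(s(t))-1\big)dt\Big|+\Big|\frac{L(J,s)}{\lambda}-\int_Jw(s(t))\,dt\Big|\le\xi_l.\tag{11}$$

*Proof.* The quantities $W$ and $L/\lambda$ are masses of regions under two random measures on time and location. Their mean measures are $dt\times(-dh)$ and $dt\times dw$. Within one time block, the mass of any fixed set has variance at most $e^2v$ and $\alpha/\lambda\le v/\rho$ respectively.

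Divide the block into $k$ equal intervals. Divide $[0,1)$ into at most $2k$ intervals, on each of which $h$ varies by at most $R/k$ and $w$ by at most $1/k$. Since $s$ is monotone, each region lies between two unions of grid cells whose mean masses differ by $O(1/k)$, uniformly in $J$ and $s$.

Let $\xi_l$ be this $O(1/k)$ term plus the sum of the absolute deviations of all cell masses from their means. Then (11) holds and $\mathbb E[\xi_l]=O(1/k+k^2\sqrt v)$. Take $k=\lceil v^{-1/6}\rceil$. ∎

Call an input *regular* if the strong law of large numbers holds for the interarrival times, for the $\xi_l$, and for the batch quantities
$$Y,\qquad(Y-\mathbb E[Y])^+,\qquad\sum B\,(1-w(x)),\qquad\sum B\,\mathbb 1\{x\le\delta\}\quad(\delta\text{ rational}).$$
The sums run over the customers of a batch. Almost surely, all inputs in the sequence are regular. We fix such inputs, so that the remaining argument is deterministic and covers every schedule.

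### 4.2 The limit of a sequence of schedules

Let cycle $n$ be $(t_{n-1},t_n]$. Among the batches still undelivered after the depot passage at $t_n$, let $\lambda\ell_n$ be the number that arrived in cycle $n$, and $\lambda z_n$ the number that arrived earlier. All variables with non-positive index are set to zero.

**Proposition 6.** *Suppose that $\bar D$ is bounded along the sequence. In each system take any sufficiently large $N$, and let $\mathbf n$ be uniform on $\{1,\dots,N\}$. Along a subsequence, $(C_{\mathbf n+i},\ell_{\mathbf n+i},z_{\mathbf n+i})_{i\in\mathbb Z}$ converges in distribution to a stationary sequence, again written $(C_i,\ell_i,z_i)$, that satisfies*
$$C_i\ge\alpha,\quad\mathbb E[C_i]=1,\quad0\le\ell_i\le C_i,\quad\mathbb E[C_i-\ell_i]\le\limsup\int(1-w)\nu,\tag{12}$$
$$\mathbb E\big[\tfrac12C_1^2+(\ell_0+z_0)C_1\big]\le\liminf\bar D.\tag{13}$$
*Under the assumptions of Theorem 4, moreover, $\ell_i=C_i$ and*
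$$C_{i+1}\le A+RC_i+\rho e^\rho z_i.\tag{14}$$

*Proof.* Pass to a subsequence along which $\bar D$ tends to its lower limit.

**Part (i): averages in one system.** The batches that arrive by time $t$ have total delay $O(t)$. For fixed $\delta>0$, only a bounded number of those arriving before $(1-\delta)t$ can therefore be undelivered at time $t$. Each has work $o(t)$, and later arrivals bring work $\rho\delta t+o(t)$. Since $\delta$ is arbitrary, the unfinished work is $o(t)$. Hence $t_N=N\alpha+\rho t_N+o(t_N)$, and $t_N/N\to1$.

Let $\varepsilon_n$ be the sum of the $\xi_l$ over the blocks that meet cycle $n$. Then (11) holds within cycle $n$ with bound $\varepsilon_n$, in particular for $s=S$. Each block meets at most two cycles, so
$$\frac1N\sum_{n\le N}\varepsilon_n\le\frac{2\mathbb E[\xi_1]}{\alpha}+o(1).$$

No delivery takes place during a cycle. At time $t$ in cycle $n$, the number of undelivered batches is thus at least $\lambda\big(\ell_{n-1}+z_{n-1}+(t-t_{n-1}-\varepsilon_n)^+\big)$. Its integral up to $t_N$ is at most the total delay of the batches that have arrived by then. Therefore
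$$\frac1N\sum_{n\le N}\Big[C_n\big(\tfrac12C_n-\varepsilon_n\big)^++(\ell_{n-1}+z_{n-1})C_n\Big]\le\bar D+o(1).\tag{15}$$

A batch with a customer behind the server cannot be delivered in its arrival cycle. This gives
$$-\varepsilon_n\le C_n-\ell_n\le\int_{t_{n-1}}^{t_n}\big(1-w(S(t))\big)dt+\varepsilon_n.\tag{16}$$
Split the integral into travel and service. Only work that has arrived can be served, so its average over $n\le N$ is at most $\int(1-w)\nu+o(1)$.

**Part (ii): convergence.** Take $N\to\infty$ fast enough that all $o(1)$ terms in this proof vanish along the sequence. Then $\mathbb E[\varepsilon_{\mathbf n}]\to0$ and $\mathbb E[C_{\mathbf n}]\to1$. Tightness follows from (15), (16) and $C_n\ge\alpha$. Shifting $\mathbf n$ by one changes its law by $1/N$ in total variation, so every limit is stationary.

Separating the cycles with $C_n<4\varepsilon_n$ in (15) gives, for every $b>0$,
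$$\mathbb E[C_{\mathbf n};\,C_{\mathbf n}>b]\le4\mathbb E[\varepsilon_{\mathbf n}]+\frac{4(\bar D+1)}{b}.$$
The limit thus has mean cycle time one. The rest of (12), and (13), follow from (16), (15) and Fatou's lemma.

**Part (iii): $\ell_i=C_i$.** In case (a), $w(u)\to1$ for every $u>0$, so this follows from (12).

In case (b), fix a rational $\delta\in(0,1)$. Let $\tau$ be the time at which the server passes $\delta$ in cycle $n$. Let $\tau'$ be the next arrival in this cycle of a batch with a customer in $[0,\delta)$, or $t_n$ if there is none. By (11), $(\tau'-\tau)w(\delta)\le\varepsilon_n$, and $w(\delta)\ge\Pi(\delta)>0$. That batch blocks the delivery of all later ones, so
$$C_n-\ell_n\le\tau-t_{n-1}+\frac{\varepsilon_n}{\Pi(\delta)}+\varepsilon_n.$$
The average of $\tau-t_{n-1}$ is at most $\int_0^\delta\nu+o(1)$. Pass to the limit and let $\delta\downarrow0$.

**Part (iv): inequality (14).** Apply (3) to cycle $n+1$ and split the weight served by arrival time.

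- Customers who arrived in cycle $n+1$ did so ahead of the server. Their weight is at most $\int_{t_n}^{t_{n+1}}(h(S(t))-1)\,dt+\varepsilon_{n+1}$.
- Customers who arrived in cycle $n$ have weight at most $RC_n+\varepsilon_n$.
- Denote the weight of the remaining customers served by $P_n$. They belong to batches counted by $z_n$.

This yields
$$C_{n+1}\le A+RC_n+P_n+\varepsilon_n+\varepsilon_{n+1}.$$
It remains to show that $(P_{\mathbf n}-\rho e^\rho z_{\mathbf n})^+\to0$ in probability.

In case (a), call the service that a batch receives beyond its first $\mathbb E[Y]$ time units *excess*. Since $h\le e^\rho$, the quantity $e^{-\rho}P_n$ is at most $\rho z_n$ plus the excess service in cycle $n+1$. The average excess per cycle is at most $\rho\,\mathbb E[(Y/\mathbb E[Y]-1)^+]+o(1)$. This tends to zero, because $Y/\mathbb E[Y]$ is non-negative, has mean one and tends to one in probability.

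In case (b), the batches counted by $z_n$ are all the arrivals in some interval $J$ ending at $t_{n-1}$. Fix $j$ and put $\varepsilon'=\varepsilon_{n-1}+\dots+\varepsilon_{n-j}$, for $n>j$. If $z_n+\varepsilon'<j\alpha$, these $j$ cycles contain more than $\lambda z_n$ arrivals, and hence contain $J$. Then $|J|\le z_n+\varepsilon'$ and
$$P_n\le R|J|+\varepsilon'\le\rho e^\rho z_n+e^\rho\varepsilon'.$$
Since $z_{\mathbf n}$ is tight and $j$ is arbitrary, the claim follows. ∎

### 4.3 Solving the limit problem

The cost in (13) is not convex in the cycle times. We bound it by multiplying consecutive constraints, a device familiar from quadratic programming (Sherali and Adams, 1990). The main difficulty is that a backlog $z_n$ lets the server make her cycles more unequal than under ALT. We show that this never pays.

**Lemma 7.** *Let $(C_n,z_n)$ be stationary, with $C_n\ge\alpha=1-\rho$, $z_n\ge0$ and $\mathbb E[C_n]=1$, and suppose that (14) holds. Then*
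$$Q:=\mathbb E\big[\tfrac12C_1^2+(C_0+z_0)C_1\big]\ge\gamma^*.$$
*If equality holds, then almost surely $z_n=0$ and $C_n$ alternates between $1+\eta$ and $1-\eta$.*

*Proof.* We may assume that $Q<\infty$. Put $\theta=1-e^{-\rho}<2/3$ and $r=\theta(1-\theta)\le1/4$, and define
$$y_n=e^{-\rho}(A+RC_{n-1}-C_n)=(1-\theta)(A-C_n)+\theta C_{n-1}.$$
By (1), $\mathbb E[y_n]=\eta$. With $\sigma_j=\operatorname{Cov}(C_0,C_j)$ we have
$$\mathbb E[y_1y_2]=\eta^2+\sigma_1-r(\sigma_0+2\sigma_1+\sigma_2),\qquad2Q=3+\sigma_0+2\sigma_1+2\mathbb E[z_0C_1].$$
Combining these gives the identity
$$\begin{aligned}2(Q-\gamma^*)={}&\mathbb E[y_1y_2]+2\mathbb E[z_0C_1]\\&+\frac{1+2r}{8}\operatorname{Var}(C_0+2C_1+C_2)+\frac{1-2r}{8}\,\mathbb E\big[(C_0-C_2)^2\big].\end{aligned}\tag{17}$$
Only the first term can be negative.

Let $p_n=\max(-y_n,0)$. By (14), $p_n\le\rho z_{n-1}$. From $\alpha\le A\le\alpha/(1-\theta)$ and the lower bound on the cycle times,
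$$\alpha-(1-\theta)C_n\le y_n\le\theta(\alpha+C_{n-1}).\tag{18}$$
Stationarity and the upper bound in (18) give
$$\mathbb E[y_1y_2]\ge-\mathbb E\big[p_2(y_1^++y_3^+)\big]\ge-\theta\,\mathbb E\big[p_2(2\alpha+C_0+C_2)\big].$$

Suppose that $p_2>0$. The lower bound in (18) then gives $p_2\le(1-\theta)C_2-\alpha$, and in particular $0\le\alpha\le(1-\theta)C_2$. Using $\theta p_2(C_0-C_2)\le\frac1{16}(C_0-C_2)^2+4\theta^2p_2^2$, we obtain
$$\theta p_2(2\alpha+C_0+C_2)\le\frac{(C_0-C_2)^2}{16}+p_2\Big[2\theta\alpha+2\theta C_2+4\theta^2\big((1-\theta)C_2-\alpha\big)\Big].$$
The bracket is affine in $\alpha$. At $\alpha=0$ it equals $\theta(2+4r)C_2\le3\theta C_2$, and at $\alpha=(1-\theta)C_2$ it equals $2\theta(2-\theta)C_2$. Both values are at most $2C_2$. Hence
$$\mathbb E[y_1y_2]\ge-\tfrac1{16}\mathbb E\big[(C_0-C_2)^2\big]-2\rho\,\mathbb E[z_1C_2].$$
Since $(1-2r)/8\ge1/16$, substitution in (17) yields
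$$Q-\gamma^*\ge(1-\rho)\,\mathbb E[z_0C_1]\ge0.$$

If $Q=\gamma^*$, then $z_n=0$, so $y_n\ge0$ and every term in (17) vanishes. Thus $C_2=C_0$ and $C_0+C_1=2$. It follows that $0=y_1y_2=\eta^2-(C_1-1)^2$. ∎

*Proof of Theorem 4.* If $\liminf\bar D$ is finite, pass to a subsequence that attains it. Proposition 6 and Lemma 7 then give statement 1.

Theorem 2 gives the matching upper bound for ALT in both cases. Proposition 1 gives $\limsup\bar D\le3/2$ for GG and EX. For these two policies, Remark 1 and the ergodic theorem show that the limit in Proposition 6 has $C_i\equiv1$. Then $\ell_i\equiv1$, and (13) gives $\liminf\bar D\ge3/2$. This proves statement 2.

If statement 3 fails, then along a subsequence we can choose arbitrarily large $N$ for which a fixed positive fraction of the indices $n\le N$ is exceptional. The resulting limit has $Q=\gamma^*$, but with positive probability it does not alternate between $1+\eta$ and $1-\eta$. This contradicts Lemma 7. ∎

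**Remark 2.** In the setting of Theorem 4, the best possible saving over GG and EX is the fraction $\eta^2/3$ of their delay. It tends to $(1-2/e)^2/3\approx2.3\%$ as $\rho\uparrow1$, and by (2) it never exceeds $3.2\%$. So the theorem also shows that both standard policies are close to optimal. By (1), the saving grows when demand is moved towards the end of the route.

## 5. Arbitrary batch sizes

With small batches and ordinary delivery, a gated cycle holds back many batches that could have been delivered at once, and ALT can be worse than EX. A milder form of alternation still helps.

Fix $\lambda$, $K$, $B$ and $\pi$, and let $\alpha\to\infty$ along a sequence. Call a sequence of schedules *steady* if
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\Big|\frac{C_n}{c}-1\Big|\to0.$$
By Remark 1, every periodic rule that ignores parity is steady.

Let HALF be the periodic rule that agrees with EX, with one exception. If a batch arrives in an even cycle and has a customer behind the server, then its customers at locations $x$ with $\Pi(x)>1/2$ are assigned to the next cycle.

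**Theorem 8.** *Under ordinary delivery, almost surely every steady sequence of schedules satisfies $\liminf\bar D/c\ge\gamma_{\rm EX}$. If $\mathbb P(K\ge2)>0$, then*
$$\lim_{\alpha\to\infty}\frac{\mathbb E[D_{\rm HALF}]}{c}<\gamma_{\rm EX}.$$

*Proof.* For steady schedules, the limit in Proposition 6 has $C_i\equiv1$. The first claim then follows from (12) and (13).

HALF only postpones customers of batches that are late anyway, so $w_1=w_2=w$. Let $q(u)\,du$ be the mean work that arrives in $du$ ahead of the server during an even cycle and is postponed. Then $q=0$ wherever $\Pi\le1/2$. Also $\int q>0$, because $\mathbb P(K\ge2)>0$ and the server spends positive time travelling where $0<\Pi<1/2$. Counting the work served at $u$ gives
$$m_1(u)=\alpha+\rho\pi(u)\Big(\int_0^um_1+\int_u^1m_2\Big)+q(u),$$
$$m_2(u)=\alpha+\rho\pi(u)\Big(\int_0^um_2+\int_u^1m_1\Big)-q(u).$$

Put $f=(m_1-m_2)/2$, $\Delta=\int f$ and $\varphi(u)=\int_0^uf-\Delta/2$. Subtracting the two equations gives $\varphi'=2\rho\pi\varphi+q$, that is,
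$$\big(e^{-2\rho\Pi}\varphi\big)'=e^{-2\rho\Pi}q\ge0,\qquad\varphi(1)=-\varphi(0)=\Delta/2.$$
It follows that $\Delta>0$, that $\varphi\le\Delta/2$ everywhere, and that $\varphi\le-\Delta/2$ wherever $\Pi\le1/2$. This last set has $dw$-measure $1-\tilde K(1/2)$.

By (5), $m_1=c\nu+f$ and $m_2=c\nu-f$. Substitution in (6) and integration by parts give
$$\mathbb E[D]-\kappa-\gamma_{\rm EX}c=\frac\Delta c\Big(\frac\Delta2-\int wf\Big)=\frac\Delta c\int\varphi\,dw\le-\frac{\Delta^2}{2c}\Big(1-2\tilde K\big(\tfrac12\big)\Big).$$
Here $\tilde K(1/2)<1/2$. The result follows because $\Delta$, $\varphi$ and $c$ are proportional to $\alpha$, while $\kappa$ does not depend on $\alpha$. ∎

## 6. Numerical results

We take the large-order warehouse of Engels et al. (2025, Section 8.1). The travel time is $600$ seconds and picking times are exponential with mean $5$ seconds. Order sizes are shifted Poisson with mean $15$, so that $\tilde K(1-x)=(1-x)e^{-14x}$. Then
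$$v=\frac{254}{3},\qquad\mathbb E\Big[\frac1{K+1}\Big]=\frac{13+e^{-14}}{196},\qquad I=\frac{12+e^{-13}}{169}.$$
Equations (8) and (9) give the following limits, for every storage layout.

| Policy | $\lim_{\rho\uparrow1}(1-\rho)\mathbb E[D]$ (seconds) |
|---|---|
| Exhaustive | 981.6 |
| Globally gated | 963.5 |
| Alternating | 950.7 |

Alternation saves $3.1\%$ over exhaustive picking and $1.3\%$ over globally gated picking. For comparison, Engels et al. report differences of less than $0.5\%$ between storage policies in this warehouse at high load. The example lies outside the sufficient conditions of Corollary 1, so those conditions are not necessary.

## 7. Conclusion

When batches are delivered at a depot and travel times are long, the server gains by making her cycles alternately long and short. Some form of alternation beats every steady schedule as soon as batches can contain more than one customer. Under the assumptions of Theorem 4, the best form is to take exhaustive and globally gated cycles in turn, and neither a backlog nor knowledge of the future improves on it in the limit.

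We have not determined the optimum for a fixed batch size distribution under ordinary delivery. Theorem 8 only shows that, unless all batches are single customers, steady schedules do not attain it. Our lower bounds also do not cover a server who may idle or reverse direction.

## References

Boxma, O.J., van Wijk, A.C.C. and Adan, I.J.B.F. (2008). Polling systems with a gated/exhaustive discipline. *Proceedings of ValueTools 2008*.

Engels, T., Adan, I., Boxma, O. and Resing, J. (2025). Polling on a circle with non-uniform batch arrivals. arXiv:2503.04448.

Fuhrmann, S.W. and Cooper, R.B. (1985). Application of decomposition principle in M/G/1 vacation model to two continuum cyclic queueing models. *AT&T Technical Journal* 64.

van der Gaast, J.P., Adan, I.J.B.F. and de Koster, M.B.M. (2017). The analysis of batch sojourn-times in polling systems. *Queueing Systems* 85.

Gong, Y. and de Koster, R. (2008). A polling-based dynamic order picking system for online retailers. *IIE Transactions* 40.

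Hu, Y., Dong, J. and Perry, O. (2022). Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. *Annals of Applied Probability* 32. arXiv:2005.08840.

Kroese, D.P. and Schmidt, V. (1992). A continuous polling system with general service times. *Annals of Applied Probability* 2.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Levy, H., Sidi, M. and Boxma, O.J. (1990). Dominance relations in polling systems. *Queueing Systems* 6.

Resing, J.A.C. (1993). Polling systems and multitype branching processes. *Queueing Systems* 13.

Sherali, H.D. and Adams, W.P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3.
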